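# Extracting Decision Trees from Blackbox Models with Exponentially Less Real Data

Claude

*Autonomous unpublished manuscript*

A blackbox model can be interpreted by fitting a decision tree to synthetic inputs that the model labels. However, the synthetic inputs are derived from a small real dataset, and it has not been known whether they reduce the need for real data in high dimensions. We show that they can reduce it exponentially. Suppose the inputs follow an unknown mixture of $K$ Gaussians in $\mathbb R^d$, with arbitrary covariances and no separation. For every blackbox classifier and any fixed accuracy, $K\cdot\mathrm{polylog}(k,d,K)$ unlabeled real points suffice to build a synthetic dataset on which all trees with $k$ leaves have nearly their true fidelity. Previous bounds grow at least linearly in $k$ or in $d$. When component membership is observed, and in particular for a single Gaussian, our sampler is efficient and has error $\tilde O(\sqrt{K/n})$ from $n$ real points, which is minimax optimal up to logarithms for $K\le k$. In contrast, labeling only the real points requires $\Omega(k)$ of them, and sampling from a fitted axis-aligned Gaussian requires $\Omega(\sqrt d)$.

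*Key words:* interpretability, model extraction, synthetic data, sample complexity, Gaussian mixtures

## 1. Introduction

A domain expert who must approve a complex predictive model often inspects a decision tree that imitates it. This is useful only if the tree agrees with the model on the population where the model will be deployed. Such agreement is hard to obtain when data are scarce, since each split leaves fewer points with which to choose the next one.

Bastani, Bastani, and Kim (henceforth BBK) face this problem in a diabetes study with 382 features and about 400 training patients. They fit a mixture of axis-aligned Gaussians to the patient records, sample from it, and label the samples using the blackbox. They prove that the extracted tree converges to the greedy tree of the *sampling* distribution, and interpret this as protection against overfitting. Yet the sampling distribution is estimated from the same small dataset. Their theorem therefore leaves open the question that motivates the method: how much *real* data does a faithful interpretation require?

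Existing theory offers two answers. We can fit a tree with $k$ leaves directly, using about $k$ real points. Alternatively, we can learn the input distribution, using at least $d$ points. With fewer, the fitted distribution may be nearly singular to the true one, and the blackbox may behave differently on the two. We show that both costs can be avoided, with no assumption on the structure of the blackbox. The number of real points can be polylogarithmic in $k$ and $d$ simultaneously.

### 1.1. Contributions

**Algorithm.** We estimate no means or covariances. Given points $X_1,\dots,X_n$ from one component, we output $\sum_t z_tX_t$, where $z$ is uniform subject to $\sum_t z_t=\sum_t z_t^2=1$. When component membership is hidden, we select among candidate groupings using held-out points.

**Theory.** Our main lemma shows that this sampler reproduces the blackbox's predictions on all axis-aligned subpopulations at once, with error $\tilde O(n^{-1/2})$ *relative* to the size of the subpopulation. This includes subpopulations far too small to contain a real point. Relative errors can be summed over leaves without losing a factor of $k$. Thus, accuracy $\epsilon$ requires only $\tilde O(K/\epsilon^2)$ real points when components are observed (Theorem 1), and $\tilde O(K/\epsilon^4)$ when they are hidden (Theorem 2).

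**Lower bounds.** Every algorithm needs $\Omega(\min(K,k)/\epsilon^2)$ real points, and neither standard approach achieves a polylogarithmic bound (Theorem 3).

### 1.2. Related Work

Our results connect three lines of research, which we discuss in turn.

**Model extraction.** Growing trees on synthetic data goes back to Craven and Shavlik (1995) and Breiman and Shang (1996). Ben-David and Ben-David (2011) and Boix-Adserà (2024) study how much unlabeled data is needed to approximate a known model under an arbitrary distribution. Slack et al. (2020) show that a blackbox can mislead an explanation method by recognizing its synthetic inputs; Theorem 3(c) uses their idea.

**Learning the input distribution.** Learning a Gaussian mixture in total variation takes $\tilde\Theta(Kd^2/\epsilon^2)$ samples, or $\tilde\Theta(Kd/\epsilon^2)$ in the axis-aligned case (Ashtiani et al. 2020). To our knowledge, the smaller of this and the VC bound $\tilde O(k/\epsilon^2)$ was the best guarantee for our problem. Axelrod et al. (2020) show that a sample can be slightly enlarged even when learning is impossible. We enlarge it without limit, against a restricted class of tests; our metric is a fooling distance in the sense of Bun et al. (2026). Our treatment of hidden components follows the enumeration argument of Ashtiani et al. (2018) and minimum distance selection (Devroye and Lugosi 2001).

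**Gaussian approximation.** The invariance behind our sampler underlies rotation tests (Langsrud 2005). Klartag and Regev (2011) show that a random subspace accurately samples one fixed set. Bounds that are uniform over boxes come from the high-dimensional bootstrap (Chernozhukov et al. 2017, Fang et al. 2023), where rates near $n^{-1/2}$ are now known for general covariances (Lopes and Masini 2026, Chernozhukov et al. 2026). These results also cover non-Gaussian sums. However, their errors are additive, which costs a factor of $k$ over the leaves of a tree, and they do not allow a box to be intersected with an arbitrary blackbox event. We use the interpolation and smoothing methods of this literature; logistic smoothing, in particular, appears in Chernozhukov et al. (2026). We also need a relative version of the anti-concentration inequality of Nazarov (2003), which we prove.

## 2. Problem Formulation

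We have query access to a measurable classifier $f:\mathbb R^d\to[m]$, where $[m]=\{1,\dots,m\}$. We also receive unlabeled i.i.d. points from an unknown distribution $\mathcal P$. These *real* points are independent of $f$; for example, they were held out when $f$ was trained. We aim to minimize their number.

**Definition 1.** A *box* is an intersection of finitely many constraints of the form $x_i\le t$ or $x_i>t$. We write $\mathcal T_k$ for the set of axis-aligned decision trees with at most $k$ leaves and labels in $[m]$. The leaves of such a tree partition $\mathbb R^d$ into boxes.

**Definition 2.** The *fidelity* of $T$ under $\mathcal P$ is $F_{\mathcal P}(T)=\Pr_{x\sim\mathcal P}[T(x)=f(x)]$. Its *regret* is $\sup_{T'\in\mathcal T_k}F_{\mathcal P}(T')-F_{\mathcal P}(T)$. For two distributions, let
$$d_k(\mathcal P,\mathcal Q)=\sup_{T\in\mathcal T_k}|F_{\mathcal P}(T)-F_{\mathcal Q}(T)|.$$

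A tree that maximizes $F_{\mathcal Q}$ has regret at most $2d_k(\mathcal P,\mathcal Q)$. We identify a dataset with its empirical distribution, and write $\mathcal P(h)$ for the expectation of $h$ under $\mathcal P$. The letter $C$ denotes absolute constants that may change between occurrences. We take $\epsilon,\delta\in(0,1)$, and $\tilde O$ hides logarithmic factors in all parameters.

## 3. Decision Tree Extraction

Our algorithm groups the real points by component, generates synthetic points within each group, and fits a tree to the result.

**Input distribution.** Let $\mathbb S_n=\{z\in\mathbb R^n:\sum_tz_t=\sum_tz_t^2=1\}$. This set is a sphere with center $\mathbf 1/n$ and squared radius $1-1/n$.

**Definition 3.** The *rotation distribution* of points $X_1,\dots,X_n$ is the law of $\sum_tz_tX_t$, where the points are held fixed and $z$ is uniform on $\mathbb S_n$.

To draw $z$, we project a standard Gaussian vector onto $\mathbf 1^\perp$, rescale it, and add $\mathbf 1/n$. Each synthetic point thus takes $O(nd)$ operations.

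**Algorithm 1** Decision Tree Extraction by Rotation

*Procedure* $\mathrm{Synthesize}(X_1,\dots,X_n;c)$, where $c_t$ is the group of $X_t$:

1. Repeat $kn$ times: choose $t\in[n]$ uniformly, draw a point from the rotation distribution of group $c_t$, and label it using $f$.
2. Return the resulting dataset $\mathcal Q_c$.

*Procedure* $\mathrm{ExtractTree}$:

1. If the components $c$ are observed, set $\mathcal Q=\mathcal Q_c$ and go to Step 5.
2. Reserve $n_2$ real points as a validation set $\hat{\mathcal P}$. Using the other $n_1$ points, compute $\mathcal Q_c$ for every $c\in\{0,\dots,K\}^{n_1}$.
3. For each pair $c,c'$, find a tree attaining $d_k(\mathcal Q_c,\mathcal Q_{c'})$. Let $\mathcal A$ be the set of these trees.
4. Let $\mathcal Q$ be the candidate $\mathcal Q_c$ that minimizes $\max_{T\in\mathcal A}|F_{\mathcal Q_c}(T)-F_{\hat{\mathcal P}}(T)|$.
5. Return $\mathcal Q$ and a tree in $\mathcal T_k$ that maximizes $F_{\mathcal Q}$.

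**Remark 1.** Our guarantees hold for all trees at once. Step 5 can therefore be replaced by a greedy method, or by an expert who edits the tree after seeing the data. The fidelity measured on $\mathcal Q$ remains accurate.

## 4. Theoretical Guarantees

We start with observed components (§4.1), and then allow hidden components and contamination (§4.2). Throughout, the weights, means, and covariances of the mixture are unknown and unrestricted, and the covariances may be singular.

### 4.1. Observed Components

This case applies when $K=1$, or when the components are recorded strata such as healthcare providers.

**Theorem 1 (Observed Components).** *Let $\mathcal P$ be a mixture of $K$ Gaussians, let $f$ be any blackbox, and let $\lambda=\log(2dkmKn/\delta)$. Given $n$ real points and their components, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$d_k(\mathcal P,\mathcal Q)\le C\lambda^{15}\sqrt{K/n}.$$
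*The extracted tree has regret at most twice this bound.*

### 4.2. Hidden Components

**Theorem 2 (Hidden Components).** *Let $\mathcal P=(1-\alpha)\mathcal P^*+\alpha\mathcal P_0$, where $\mathcal P^*$ is a mixture of $K$ Gaussians and $\mathcal P_0$ is arbitrary. Let $f$ be any blackbox, and let $\lambda=\log(2dkmK/(\epsilon\delta))$. For a sufficiently large $C$, take*
$$n_1=\lceil CK\lambda^{30}/\epsilon^2\rceil,\qquad n_2=\lceil Cn_1\lambda/\epsilon^2\rceil .$$
*With probability at least $1-\delta$, Algorithm 1 satisfies $d_k(\mathcal P,\mathcal Q)\le3\alpha+\epsilon$, and the extracted tree has regret at most $6\alpha+2\epsilon$.*

### 4.3. Proof Overview

Both theorems rest on the following result about a single component.

**Lemma 1.** *Let $\mathcal P$ be any Gaussian on $\mathbb R^d$, and fix a measurable $h:\mathbb R^d\to[0,1]$. Let $\mathcal R$ be the rotation distribution of $n$ i.i.d. points from $\mathcal P$. Let $L\ge\log(2dn)$, and suppose that $\Delta=CL^{15}/\sqrt n\le1$. With probability at least $1-e^{-L}$, every box $B$ satisfies*
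$$|\mathcal R(h\mathbb 1_B)-\mathcal P(h\mathbb 1_B)|\le\Delta\,\mathcal P(B)+e^{-L}.$$

For each fixed $z\in\mathbb S_n$, the point $\sum_tz_tX_t$ has law exactly $\mathcal P$. Thus $\mathcal R$ is unbiased, however irregular $h$ may be. The difficulty is uniformity. A box has up to $2d$ thresholds, so a union bound would require $n$ to grow polynomially with $d$.

The proof, in Appendix A, has three parts.

1. We interpolate between $\mathcal R$ and $\mathcal P$. The derivative along the path is the correlation of $h\mathbb 1_B$ with an independent random quadratic.
2. We randomly perturb the thresholds of $B$. The averaged box is smooth, and its correlation is controlled by a small family of random variables that does not depend on $B$. The perturbation error is itself a signed sum of boxes with small total mass. We can therefore absorb it into the quantity being bounded.
3. We show that perturbations of a useful size exist. After we remove a few directions in which $B$ is thin, moving its thresholds changes its mass by only a small fraction.

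### 4.4. Proof of Theorems 1 and 2

***The correct grouping.*** Write $\mathcal P=\sum_{j=0}^K\pi_j\mathcal P_j$, where $\pi_0=\alpha$ and $\mathcal P_1,\dots,\mathcal P_K$ are Gaussian. Let $c$ be the true components of $n$ real points. With $\lambda$ as in Theorem 1, we claim that with probability at least $1-\delta/2$,
$$d_k(\mathcal P,\mathcal Q_c)\le\alpha+C\lambda^{15}\sqrt{K/n}.\tag{1}$$

Condition on $c$. Let $N_j$ be the size of group $j$, and let $\mathcal R_j$ be its rotation distribution. Apply Lemma 1 with $L=3\lambda$ to each nonempty Gaussian group and each function $h=\mathbb 1[f=y]$. The total failure probability is at most $Kme^{-L}\le\delta/8$. Summing over the leaves of a tree gives
$$d_k(\mathcal P_j,\mathcal R_j)\le C\lambda^{15}/\sqrt{N_j}+ke^{-L}.$$
This bound is trivial for groups with $\Delta>1$.

Let $\mathcal R=\sum_j(N_j/n)\mathcal R_j$. Since $\sum_{j\ge1}\sqrt{N_j}\le\sqrt{Kn}$ and $ke^{-L}\le1/n$,
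$$d_k(\mathcal P,\mathcal R)\le\alpha+C\lambda^{15}\sqrt{K/n}+2\sum_{j=0}^K|N_j/n-\pi_j|.$$
By Hoeffding's inequality and a union bound over subsets of components, the last sum is at most $C\sqrt{(K+\lambda)/n}$, except with probability $\delta/8$.

Finally, $\mathcal Q_c$ consists of $kn$ independent draws from $\mathcal R$. Trees in $\mathcal T_k$ label any $N$ points in at most $(4dm(N+1))^k$ ways. The VC inequality therefore gives $d_k(\mathcal R,\mathcal Q_c)\le C\sqrt{\lambda/n}$, except with probability $\delta/8$. This proves (1), and taking $\alpha=0$ gives Theorem 1.

***Selecting a grouping.*** Apply (1) with $n=n_1$. With probability at least $1-\delta/2$, the correct grouping satisfies $d_k(\mathcal P,\mathcal Q_c)\le\alpha+\epsilon/4$.

The set $\mathcal A$ has at most $(K+1)^{2n_1}$ elements and is independent of the validation set. By Hoeffding's inequality, with probability at least $1-\delta/2$, every $T\in\mathcal A$ has $|F_{\hat{\mathcal P}}(T)-F_{\mathcal P}(T)|\le\epsilon/8$.

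The objective in Step 4 is then at most $\alpha+3\epsilon/8$ for $\mathcal Q_c$, and hence also for $\mathcal Q$. Some tree in $\mathcal A$ attains $d_k(\mathcal Q,\mathcal Q_c)$, so this distance is at most $2\alpha+3\epsilon/4$. The triangle inequality gives Theorem 2. □

## 5. Comparison to Baselines

We now compare our guarantees with what any algorithm can achieve, with training on the real points alone, and with the sampler of BBK.

**Theorem 3 (Lower Bounds).** *Consider binary blackboxes and $n\ge2$ real points.*

*(a) For every algorithm, there are a blackbox and a mixture of at most $K$ Gaussians in $\mathbb R^2$ on which its expected regret is at least $\frac1{12}\min\{1,\sqrt{\min(K,k)/n}\}$. This holds even if the algorithm knows $f$ and observes the components.*

*(b) For every algorithm that evaluates $f$ only at the real points, there is a blackbox on which its expected regret under $\mathcal N(0,1)$ is at least $(1-n/k)/2$.*

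*(c) Let $\mathcal P=\mathcal N(0,I_d)$, and let $\mathcal G$ be the axis-aligned Gaussian fitted by maximum likelihood. There are a fixed blackbox and a fixed tree $T$ with two leaves such that $\mathbb E F_{\mathcal G}(T)\ge1-Cn^2/d$, but $F_{\mathcal P}(T)\le Cn^2/d$.*

*Proof.* We use labels $\pm1$.

(a) Let $r=\min(K,k)$ and $\beta=\frac12\min\{1,\sqrt{r/n}\}$, and draw $\theta\in\{\pm1\}^r$ uniformly. For a small $a>0$, component $j\in[r]$ has weight $1/r$ and generates
$$x=\big(t,\ t+a(\xi+\beta\theta_j)\big),$$
where $t\sim\mathcal N(j/a,1)$ and $\xi\sim\mathcal N(0,1)$ are independent. Let $f(x)=\operatorname{sign}(x_2-x_1)$.

A tree $T\in\mathcal T_k$ has fewer than $k$ thresholds, so $T(x)=T(t,t)$ except with probability $O(ka)$. Hence
$$F_{\mathcal P}(T)=\frac12+\frac br\sum_j\theta_ju_j+O(ka),$$
where $u_j=\mathbb E[T(t,t)\mid j]\in[-1,1]$ and $b=\Pr[0\le\xi\le\beta]\ge0.38\beta$. Splitting between the components achieves fidelity $\frac12+b-o(1)$ as $a\to0$.

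The laws of the sample under $\theta_j=1$ and $\theta_j=-1$, with the other signs fixed, have KL divergence $2n\beta^2/r$. By Pinsker's inequality, any output tree has $\mathbb E[\theta_ju_j]\le\sqrt{n\beta^2/r}\le\frac12$. Its expected regret is thus at least $b/2-o(1)$, which exceeds $\beta/6$ for small $a$.

(b) Give independent uniform labels to $k$ intervals of equal probability. The best tree has fidelity one. At least $k-n$ intervals contain no real point, and the expected error on each of them is $\frac12$.

(c) Let $f(x)=\operatorname{sign}(x_1)$ if $d^{-1}\sum_ix_i^4\le3+1/n$, and let $f(x)=-\operatorname{sign}(x_1)$ otherwise. Let $T(x)=-\operatorname{sign}(x_1)$.

Averaged over the real data, a draw from $\mathcal G$ has i.i.d. coordinates. Each is a centered Gaussian with random variance $(1+\chi^2_{n-1})/n$. Its fourth moment is $3+6(n-1)/n^2\ge3+3/n$, and its eighth moment is at most $C$. Under $\mathcal P$, the fourth moment is $3$. Both claims follow from Chebyshev's inequality. □

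When $K>k$, the VC bound applies directly to the real points. Thus, with observed components and $d\ge2$, the minimax regret is $\tilde\Theta(\min\{1,\sqrt{\min(K,k)/n}\})$.

## 6. Discussion

**Rare subpopulations.** The physicians in BBK's study found a defect by examining one subpopulation. Applying Lemma 1 to both $h$ and the constant $1$ supports this kind of inspection. For example, the blackbox's conditional prediction rates are recovered within $\tilde O(n^{-1/2})$ on every box of probability at least $n^{-100}$.

**Computation.** Our results count real data. With observed components, building $\mathcal Q$ takes polynomial time and $kn$ blackbox queries, although finding the best tree for $\mathcal Q$ may be expensive. With hidden components, the algorithm also enumerates all groupings.

**Scope.** The proof relies on Gaussian components and does not cover general binary features. We have not optimized the powers of the logarithm, and they are too large to give numerical guarantees for a few hundred patients.

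## 7. Conclusion

Under Gaussian mixture inputs, the real data needed to interpret a blackbox are governed by the number of components. The dimension and the size of the tree enter only through logarithms. This gain depends on how the synthetic inputs are generated: rotating the real points achieves it, while sampling from a fitted model can fail. It remains open whether hidden components permit the rate $\tilde O(K/\epsilon^2)$, and whether the search over groupings can be made efficient.

## References

H. Ashtiani, S. Ben-David, and A. Mehrabian. Sample-efficient learning of mixtures. In *AAAI*, 2018.

H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, 2020.

B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In *ICML*, 2020.

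H. Bastani, O. Bastani, and C. Kim. Interpreting predictive models for human-in-the-loop analytics. Working paper.

P. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 2021.

S. Ben-David and S. Ben-David. Learning a classifier when the labeling is known. In *ALT*, 2011.

E. Boix-Adserà. Towards a theory of model distillation. *arXiv:2403.09053*, 2024.

L. Breiman and N. Shang. Born again trees. Technical report, UC Berkeley, 1996.

M. Bun, R. Desai, and R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. *arXiv:2607.15645*, 2026.

V. Chernozhukov, D. Chetverikov, and K. Kato. Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 2017.

V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. *arXiv:2611.21474*, 2026.

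M. Craven and J. Shavlik. Extracting tree-structured representations of trained networks. In *NIPS*, 1995.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

X. Fang, Y. Koike, S.-H. Liu, and Y.-K. Zhao. High-dimensional central limit theorems by Stein's method in the degenerate case. *arXiv:2305.17365*, 2023.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In *STOC*, 2011.

Ø. Langsrud. Rotation tests. *Statistics and Computing*, 2005.

M. Lopes and R. Masini. High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. *arXiv:2611.17923*, 2026.

M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 2000.

F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 2003.

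D. Slack, S. Hilgard, E. Jia, S. Singh, and H. Lakkaraju. Fooling LIME and SHAP: Adversarial attacks on post hoc explanation methods. In *AIES*, 2020.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

## Appendix A. Proofs for Lemma 1

Appendix A.1 proves Lemma 1 using a bound for random quadratics. Appendix A.2 proves that bound using a geometric lemma, which is proved in Appendix A.3.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Fix a set $\mathcal V=-\mathcal V$ of at most $2d$ unit vectors. A *polytope* is a set of the form
$$B=\{x:\langle v,x\rangle\le b_v\text{ for all }v\in\mathcal V\},\qquad b_v\in\mathbb R\cup\{\infty\}.$$
This class is closed under translations and positive dilations. Suprema over polytopes are measurable, since we may restrict to rational thresholds by continuity. We let $C_0$ be a sufficiently large absolute constant. The constants $C$ in the estimates below do not depend on it.

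**Definition 4.** Let $q(x)=\langle\Gamma,xx^\top-I\rangle+\langle g,x\rangle$, where the symmetric matrix $\Gamma$ and the vector $g$ are random. We say that $q$ is *$\tau$-small* if, for every fixed matrix $M$, vector $u$, and $p\ge2$,
$$\big(\mathbb E|\langle\Gamma,M\rangle+\langle g,u\rangle|^p\big)^{1/p}\le\tau p\,(\|M\|_F+\|u\|).$$

**Lemma 2.** *Let $q$ be $\tau$-small, fix a measurable $h:\mathbb R^d\to[0,1]$, and let $L\ge C_0\log(2d)$. Then*
$$\mathbb E\sup_B\Big(|\gamma(hq\mathbb 1_B)|-C\tau L^{14}\gamma(B)\Big)_+\le C\tau e^{-L},$$
*where the supremum is over polytopes.*

### A.1. Proof of Main Lemma

Write $X_t=\mu+\Sigma^{1/2}G_t$, where the $G_t$ are the columns of a $d\times n$ standard Gaussian matrix $G$. Then $\sum_tz_tX_t=\mu+\Sigma^{1/2}Gz$.

Let $\mathcal V$ consist of the normalized nonzero rows of $\Sigma^{1/2}$ and their negatives. The preimage of a box under $x\mapsto\mu+\Sigma^{1/2}x$ is empty or is a polytope up to its bounding hyperplanes. These hyperplanes are null for $\gamma$, and for the law of $Gz$ by the density bound in Step 2. We may therefore take $\mathcal P=\gamma$, let $\mathcal R$ be the law of $Gz$ given $G$, and let $B$ range over polytopes.

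It suffices to treat $L\ge C_0\log(2dn)$, with $e^{-L/4}$ in place of both occurrences of $e^{-L}$. The stated version then follows by multiplying $L$ by $C_0$. Since $\Delta\le1$, we may assume that $n\ge6$.

For $s\in[0,1]$, let $\mathcal R_s$ be the law of $\sqrt{1-s}\,Gz+\sqrt s\,\xi$ given $G$, where $\xi\sim\gamma$ is independent. Then $\mathcal R_0=\mathcal R$ and $\mathcal R_1=\gamma$. We compare both endpoints to $\mathcal R_{s_0}$, where $s_0=e^{-4L}$.

***Step 1: Interpolating.*** Let $\phi$ be bounded and measurable, and let $H(y)=\mathbb E_\xi\phi(y+\sqrt s\,\xi)$. With $y=\sqrt{1-s}\,Gz$, the heat equation gives
$$\frac d{ds}\mathcal R_s(\phi)=\frac12\mathbb E_z\left[\operatorname{tr}\nabla^2H(y)-\frac{\langle\nabla H(y),Gz\rangle}{\sqrt{1-s}}\right].$$
Put $\bar z=z-\mathbf 1/n$, and decompose
$$z=\frac{\bar z}{\|\bar z\|^2}+u_z,\qquad u_z=\frac{\mathbf 1}n-\frac{\bar z}{n-1}.$$
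Then $u_z\perp z$ and $\|u_z\|^2=1/(n-1)$. Let $\Pi_z$ be the projection onto $\{\mathbf 1,z\}^\perp$, and let $W_z=G\Pi_zG^\top/(n-2)$.

The spherical Laplacian of a smooth function $\Psi$ on $\mathbb S_n$ is $\operatorname{tr}(\Pi_z\nabla^2\Psi)-(n-2)\langle\bar z,\nabla\Psi\rangle/\|\bar z\|^2$, and it has mean zero. Taking $\Psi(z)=H(\sqrt{1-s}\,Gz)$ gives
$$\mathbb E_z\frac{\langle\nabla H(y),G\bar z\rangle}{\|\bar z\|^2}=\sqrt{1-s}\;\mathbb E_z\langle\nabla^2H(y),W_z\rangle.$$
Also, $\nabla H(y)=s^{-1/2}\mathbb E_\xi[\phi(y+\sqrt s\xi)\,\xi]$ and $\nabla^2H(y)=s^{-1}\mathbb E_\xi[\phi(y+\sqrt s\xi)(\xi\xi^\top-I)]$. Substituting, we obtain
$$\frac d{ds}\mathcal R_s(\phi)=-\omega(s)\,\mathbb E_z\mathbb E_\xi\big[\phi(y+\sqrt s\,\xi)\,q_{s,z}(\xi)\big],\tag{2}$$
where $\omega(s)=1/(2s\sqrt{1-s})$ and
$$q_{s,z}(\xi)=\sqrt{1-s}\,\langle W_z-I,\xi\xi^\top-I\rangle+\sqrt s\,\langle Gu_z,\xi\rangle.$$

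Fix $s$ and $z$. The quadratic $q_{s,z}$ depends only on the restriction of $G$ to $z^\perp$, so it is independent of $Gz$. It is also $(2/\sqrt n)$-small. Indeed, the variable in Definition 4 is a polynomial of degree at most two in $G$, with $L^2$ norm at most $\sqrt{2/(n-2)}\,\|M\|_F+\|u\|/\sqrt{n-1}$. By Gaussian hypercontractivity, the $L^p$ norm of such a polynomial is at most $p-1$ times its $L^2$ norm (Janson 1997, Chapter 5).

Condition on $Gz$, and apply Lemma 2 to $\xi\mapsto h(y+\sqrt s\xi)$ and to the constant $1$. The set $\{\xi:y+\sqrt s\xi\in B\}$ is a polytope whose Gaussian measure averages over $z$ to $\mathcal R_s(B)$. Thus there is a random $\rho(s)\ge0$ with $\mathbb E\rho(s)\le Ce^{-L}$ such that, for every $B$ and $\phi\in\{\mathbb 1_B,h\mathbb 1_B\}$,
$$\left|\frac d{ds}\mathcal R_s(\phi)\right|\le\omega(s)\big(A\,\mathcal R_s(B)+\rho(s)\big),\qquad A=CL^{14}/\sqrt n.$$

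We have $\int_{s_0}^1\omega\le3L$, and we may assume that $3LA\le1$. Let $\rho_1=\int_{s_0}^1\omega\rho$, so that $\mathbb E\rho_1\le CLe^{-L}$. Grönwall's inequality with $\phi=\mathbb 1_B$ gives $\mathcal R_s(B)\le3(\gamma(B)+\rho_1)$ on $[s_0,1]$. Integrating with $\phi=h\mathbb 1_B$ then gives
$$|\mathcal R_{s_0}(h\mathbb 1_B)-\gamma(h\mathbb 1_B)|\le9LA\,\gamma(B)+4\rho_1.\tag{3}$$

***Step 2: Removing the noise.*** Since $h$ need not be continuous, we cannot simply neglect $s_0$.

Fix $z\in\mathbb S_n$. The projection of $\mathbf 1$ onto $z^\perp$ has squared norm $n-1$. Hence there are orthonormal vectors $e_1,\dots,e_{n-2}\in z^\perp$ with $\langle e_j,\mathbf 1\rangle=(1-\sqrt{1-s_0})/\sqrt{s_0}$, as this number is at most one. The vectors
$$z^{(j)}=\sqrt{1-s_0}\,z+\sqrt{s_0}\,e_j$$
lie in $\mathbb S_n$. Apply to this frame a uniformly random orthogonal map that fixes $\mathbf 1$. Then $z$ and each $z^{(j)}$ are uniform on $\mathbb S_n$. Define
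$$x'=\sqrt{1-s_0}\,Gz+\sqrt{s_0}\,\xi,\qquad Y=\frac1{n-2}\sum_jh(Gz^{(j)})-\mathbb E_\xi h(x').$$

Given the frame and $Gz$, the vectors $Ge_j$ are independent standard Gaussians. By Hoeffding's inequality, $\rho_2=\Pr[|Y|>\sqrt{L/n}\mid G]$ has mean at most $2e^{-L}$. For every $B$,
$$\big|\mathbb E[\mathbb 1_B(Gz)\,Y\mid G]\big|\le\sqrt{L/n}\;\mathcal R_0(B)+\rho_2.\tag{4}$$

The points $Gz^{(j)}$ and $x'$ lie within distance $r=\sqrt{s_0}\,(2\|G\|_F+\|\xi\|)$ of $Gz$. They can differ from $Gz$ in membership of $B$ only if $|\langle v,Gz\rangle-b_v|\le r$ for some $v$.

Given $G$, the variable $\langle v,Gz\rangle$ is an affine function of one coordinate of a uniform point on a sphere. Its density is at most $D_v=C\sqrt n/\|g_v\|$, where $g_v$ is the projection of $G^\top v$ onto $\mathbf 1^\perp$. Since $\|g_v\|^2\sim\chi^2_{n-1}$, we have $\mathbb ED_v^2\le C$. Thus, uniformly in $B$, each disagreement has conditional probability at most $\rho_3=2\sum_vD_v\,\mathbb E_\xi r$. By Cauchy–Schwarz,
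$$\mathbb E\rho_3\le Cd\sqrt{s_0dn}\le Ce^{-L}.$$

Replacing $\mathbb 1_B(Gz)$ in (4) by $\mathbb 1_B(Gz^{(j)})$ and $\mathbb 1_B(x')$ in the respective terms gives
$$|\mathcal R_0(h\mathbb 1_B)-\mathcal R_{s_0}(h\mathbb 1_B)|\le\sqrt{L/n}\;\mathcal R_0(B)+\rho_2+2\rho_3.$$
Moreover, $\mathcal R_0(B)\le\mathcal R_{s_0}(B)+\rho_3\le3\gamma(B)+3\rho_1+\rho_3$. Combining these bounds with (3), we find that for every $B$,
$$|\mathcal R(h\mathbb 1_B)-\gamma(h\mathbb 1_B)|\le\frac{CL^{15}}{\sqrt n}\gamma(B)+C(\rho_1+\rho_2+\rho_3).$$
The last term has mean at most $CLe^{-L}\le e^{-L/2}$. By Markov's inequality, it is at most $e^{-L/4}$ with probability at least $1-e^{-L/4}$. □

### A.2. Proof of the Bound for Random Quadratics

For a polytope $B$ with $\gamma(B)>0$, let $\bar x$ be the mean of $\gamma$ conditioned on $B$. Discard the constraints with $b_v=\infty$, and define
$$s_v=b_v-\langle v,\bar x\rangle,\qquad B_t=\{x:\langle v,x-\bar x\rangle\le ts_v\text{ for all }v\}.$$

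**Lemma 3.** *Let $\ell\ge C_0\log(2d)$ and $\gamma(B)\ge e^{-\ell}$.*

*(a) There is a subspace $V$, spanned by at most $\ell$ elements of $\mathcal V$, such that $\operatorname{dist}(v,V)\le3s_v$ for every constraint $v$.*

*(b) With $\Lambda=C\ell^4$, we have $\gamma(B_{1+u}\setminus B_{1-u})\le2(e^{\Lambda u}-1)\gamma(B)$ for all $u\ge0$.*

*Proof of Lemma 2.* Let $\psi(t)=t(L+\log(1/t))^{14}$, with $\psi(0)=0$. Since $L\ge14$, this function is increasing and concave on $[0,1]$. We will show that with probability at least $1-e^{-4L}$,
$$|\gamma(hq\mathbb 1_B)|\le C\tau\,\psi(\gamma(B))\quad\text{for every polytope }B.\tag{5}$$

This suffices. On this event, we use $\psi(t)\le(3L)^{14}(t+e^{-2L})$. On its complement, we use $|\gamma(hq\mathbb 1_B)|\le2\|\Gamma\|_F+\|g\|$. The latter variable has $L^2$ norm at most $C\tau d$, so the complement contributes at most $C\tau de^{-2L}$.

***Step 1: Perturbing the polytope.*** Fix $B$ with $\gamma(B)>0$, and let $\ell=\lceil L+\log(1/\gamma(B))\rceil$. Take $V$ from Lemma 3, and let $\Pi$ be the projection onto $V^\perp$. Write $\Pi v=\sigma_vw_v$, where $\sigma_v=\|\Pi v\|$ and $w_v=0$ if $\sigma_v=0$.

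Let $\eta=c_0/\ell^5$ for a small absolute constant $c_0$. Draw $\zeta\sim\gamma$ and independent logistic variables $Z_v$, so that $\Pr[Z_v\ge t]=1/(1+e^t)$. Define the random polytope
$$B'=\{x:\langle v,x+\eta\Pi\zeta\rangle\le b_v+\eta\sigma_vZ_v\text{ for all }v\}.$$

Let $Z^*=\max_v|Z_v-\langle w_v,\zeta\rangle|$. Since $\sigma_v\le3s_v$, we have $B_{1-u}\subseteq B'\subseteq B_{1+u}$ for $u=3\eta Z^*$. Also, $\mathbb Ee^{Z^*/2}\le Cd\le e^\ell$, so Jensen's inequality gives $\mathbb Ee^{\Lambda u}\le e^{6\Lambda\eta\ell}\le e^{Cc_0}$. By Lemma 3(b), we can choose $c_0$ so that
$$\mathbb E\,\gamma(B\triangle B')\le\kappa\gamma(B),\qquad\kappa=2^{-15}.\tag{6}$$

***Step 2: Bounding the perturbed polytope.*** Let $x\sim\gamma$ be independent of $\zeta$, and let $y=x+\eta\Pi\zeta$. Averaging over the $Z_v$, with $q$ held fixed, gives
$$\mathbb E_{B'}\gamma(hq\mathbb 1_{B'})=\mathbb E_{x,y}[h(x)q(x)S(y)].$$
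Here $S(y)$ is $e^{-U(y)}$ times the indicator that $y$ satisfies the constraints with $\sigma_v=0$, and
$$U(y)=\sum_{v:\,\sigma_v>0}\log(1+e^{t_v}),\qquad t_v=\frac{\langle v,y\rangle-b_v}{\eta\sigma_v}.$$

Define the operator $\mathsf D\Psi=\langle\Gamma,\nabla^2\Psi(0)\rangle+\langle g,\nabla\Psi(0)\rangle$. Applying $\mathsf D$ to $\theta\mapsto e^{\langle\theta,x\rangle-\|\theta\|^2/2}$ gives $q(x)$. Let the subscript $V$ denote projection onto $V$, and note that $x_V=y_V$. Translating $x$ by $\Pi\theta$ yields
$$\mathbb E_{x,y}\big[h(x)S(y)e^{\langle\theta,x\rangle-\|\theta\|^2/2}\big]=\mathbb E_y[H_y(\theta)S_y(\theta)],$$
where
$$H_y(\theta)=e^{\langle\theta_V,y\rangle-\|\theta_V\|^2/2}\;\mathbb E[h(x+\Pi\theta)\mid y],\qquad S_y(\theta)=S(y+\Pi\theta).$$

We bound the derivatives of each factor. Given $y$, the vector $x$ is Gaussian with covariance $\eta^2\Pi/(1+\eta^2)$. By Bessel's inequality for Hermite polynomials of degrees one and two, the conditional expectation in $H_y$ has gradient of norm at most $2/\eta$ and Hessian of Frobenius norm at most $3/\eta^2$. Therefore $|H_y(0)|\le1$, and
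$$\|\nabla H_y(0)\|\le\|y_V\|+2/\eta,\qquad\|\nabla^2H_y(0)\|_F\le C(\|y_V\|^2+\eta^{-2}).\tag{7}$$

Let $a_v=e^{t_v}/(1+e^{t_v})$. Since $a_v\le\log(1+e^{t_v})$, we have $\sum_va_v\le U$. The indicator in $S_y$ does not depend on $\theta$, so
$$\nabla S_y(0)=-\frac S\eta\sum_va_vw_v,\qquad\nabla^2S_y(0)=\frac S{\eta^2}\Big[\sum_{v,v'}a_va_{v'}w_vw_{v'}^\top-\sum_va_v(1-a_v)w_vw_v^\top\Big].$$
As $S(1+U)^2$ is bounded, we may differentiate under the expectation. The product rule gives
$$|\mathbb E_{B'}\gamma(hq\mathbb 1_{B'})|=|\mathbb E_y\mathsf D(H_yS_y)|\le2\,\mathbb E_y[S(1+U)^2\,\Xi],\tag{8}$$
where $\Xi(y)$ is the maximum, over $v,v'\in\mathcal V$, of
$$|\mathsf DH_y|,\qquad\eta^{-1}|\langle\Gamma\nabla H_y(0),w_v\rangle|,\qquad\eta^{-1}|\langle g,w_v\rangle|,\qquad\eta^{-2}|\langle\Gamma w_v,w_{v'}\rangle|.$$

The function $\Xi$ and the law of $y$ depend on $B$ only through $(\ell,V)$, which permits a union bound. There are at most $9d^2$ terms in the maximum. By (7), each has the form in Definition 4 with $\|M\|_F+\|u\|\le C(\|y_V\|^2+\ell^{10})$. Since $y_V$ is standard Gaussian in at most $\ell$ dimensions, taking $p=\ell^2$ gives
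$$\mathbb E_q\mathbb E_y\Xi^p\le9d^2(C\tau\ell^{12})^p.$$
There are at most $(2d+1)^\ell\le e^p$ choices of $V$. By Markov's inequality, with a larger $C$, all of them satisfy
$$(\mathbb E_y\Xi^p)^{1/p}\le C\tau\ell^{12},\tag{9}$$
except with probability $e^{-5p}$. Summing over integers $\ell\ge L$, we find that (9) holds for all $(\ell,V)$ with probability at least $1-e^{-4L}$. For the rest of the proof, fix $q$ in this event.

Let $\beta=\mathbb E_yS=\mathbb E\gamma(B')$. By (6), $e^{-\ell}/2\le\beta\le2\gamma(B)$. Let $\nu$ be the law of $y$ reweighted by $S/\beta$. Then $\nu(e^U)\le2e^\ell$, so $\nu((1+U)^4)\le C\ell^4$. Also, $\nu(\Xi^p)\le2e^\ell\,\mathbb E_y\Xi^p$, so $\nu(\Xi^2)^{1/2}\le C\tau\ell^{12}$. Applying Cauchy–Schwarz under $\nu$ to (8) gives
$$|\mathbb E_{B'}\gamma(hq\mathbb 1_{B'})|\le C\tau\ell^{14}\gamma(B)\le C\tau\,\psi(\gamma(B)).\tag{10}$$

***Step 3: Absorbing the perturbation.*** Define
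$$M^*=\sup_{B:\,\gamma(B)>0}\frac{|\gamma(hq\mathbb 1_B)|}{\psi(\gamma(B))}.$$
This quantity is finite. Indeed, $\gamma(e^{t|q|})<\infty$ for some $t>0$, so Jensen's inequality gives $\gamma(|q|\mathbb 1_B)\le C_q\gamma(B)(1+\log(1/\gamma(B)))$ for a constant $C_q$.

Partition $B\setminus B'$ according to the first violated constraint of $B'$, and partition $B'\setminus B$ likewise. Since $\mathcal V=-\mathcal V$, this divides $B\triangle B'$ into at most $4d$ polytopes, up to null sets. By the concavity and monotonicity of $\psi$, together with (6),
$$\mathbb E_{B'}\big|\gamma\big(hq(\mathbb 1_B-\mathbb 1_{B'})\big)\big|\le4dM^*\psi\!\left(\frac{\kappa\gamma(B)}{4d}\right)\le2^{14}\kappa M^*\psi(\gamma(B)),$$
where the last step uses $L\ge\log(4d/\kappa)$. Adding (10) gives $M^*\le C\tau+M^*/2$, which proves (5). □

### A.3. Proof of Regularity of Polytopes

We now prove Lemma 3. Let $\gamma_B$ denote $\gamma$ conditioned on $B$. Under $\gamma_B$, the variable $b_v-\langle v,x\rangle$ is nonnegative and has density at most $e^\ell/\sqrt{2\pi}$. Its mean therefore satisfies
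$$s_v\ge e^{-\ell}.\tag{11}$$

***Proving (a).*** Start with $V=\{0\}$. While some constraint has $\operatorname{dist}(v,V)>3s_v$, add $v$ to the span. Suppose we add $v_1,\dots,v_a$. Their Gram determinant is at least $\prod_i(3s_{v_i})^2$.

Let $Y_i=(b_{v_i}-\langle v_i,x\rangle)/s_{v_i}$. Under $\gamma_B$, these variables are nonnegative, have mean one, and have joint density at most $e^\ell(3\sqrt{2\pi})^{-a}\le e^{\ell-2a}$. By Jensen's inequality,
$$e^{-a}\le\mathbb E_{\gamma_B}e^{-\sum_iY_i}\le e^{\ell-2a}.$$
Thus $a\le\ell$.

***Proving (b).*** Let $t_1=1+1/\ell$ and $t_0=1/t_1+1/(4\ell)$, so that $t_0\le1-1/(4\ell)$. It suffices to show that
$$\gamma(B_{t_0})\ge e^{-C\ell^3}.\tag{12}$$
Indeed, $t\mapsto\log\gamma(B_t)$ is nonpositive and nondecreasing for $t>0$, and it is concave because $\gamma$ is log-concave. By (12), its slope on $[1-1/(8\ell),\infty)$ is at most $\Lambda=C\ell^4$. Hence $\gamma(B_{1+u})\le e^{\Lambda u}\gamma(B)$ and $\gamma(B_{1-u})\ge(1-\Lambda u)\gamma(B)$, where the latter is trivial for $u>1/(8\ell)$. Part (b) follows.

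We prove (12) in two steps. The first uses the degrees-of-freedom formula for convex projections (Meyer and Woodroofe 2000), much as it is used to bound the support of the Lasso (Bellec and Zhang 2021).

***Step 1: Projections involve few constraints.*** Let $r(y)$ be $y$ minus its Euclidean projection onto $B$. Let $J(y)$ be the span of the normals of the constraints that are tight at this projection. Then $r(y)\in J(y)$, the map $r$ is Lipschitz, and $\nabla\|r\|^2=2r$. For almost every $y$, the Jacobian of $r$ is the orthogonal projection $\Pi_{J(y)}$.

For $x\sim\gamma$ and $t\in[1,2]$, define
$$D(t)=\mathbb E\|r(tx)\|^2,\qquad N(t)=\mathbb E\dim J(tx).$$
Gaussian integration by parts gives
$$\mathbb E\langle x,r(tx)\rangle=tN(t),\qquad D'(t)=2tN(t).\tag{13}$$

Let $\chi(x)=\max_J(\|\Pi_Jx\|^2-8\ell\dim J)$, where $J$ ranges over the spans of subsets of $\mathcal V$. There are at most $e^{\ell j}$ such subspaces of dimension $j$, so
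$$\mathbb Ee^{\chi/4}\le\sum_{j\ge0}e^{\ell j}\,2^{j/2}e^{-2\ell j}\le2.$$
Hence $\mathbb E\chi\le3$. Applying Cauchy–Schwarz to (13) gives $N^2\le D(8\ell N+3)$. It follows that
$$N\le1+11\ell D,\qquad D'\le4(1+11\ell D).$$

The inequality of Talagrand (1996) states that $W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$ for every probability measure $\nu$, where $W_2$ is the quadratic Wasserstein distance. Taking $\nu=\gamma_B$ gives $D(1)\le2\ell$ and $\|\bar x\|^2\le2\ell$. Grönwall's inequality on $[1,t_1]$ now yields $D(t_1)\le C\ell$ and $N(t_1)\le C\ell^2$.

***Step 2: Recovering mass inside $B_{t_0}$.*** By Markov's inequality, with probability at least $\frac12$ we have both $\|r(t_1x)\|^2\le C\ell$ and $\dim J(t_1x)\le C\ell^2$. There are at most $e^{C\ell^3}$ such subspaces. Thus, for one of them, say $J_0$, these bounds hold with $J(t_1x)=J_0$ on a set $\Omega$ of measure at least $e^{-C\ell^3}$.

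Let $J=\operatorname{span}(J_0,\bar x)$, whose dimension is $j\le C\ell^2$. Since $\mathbb Ee^{\|\Pi_Jx\|^2/4}=2^{j/2}$, we can discard at most half the measure of $\Omega$ and assume that $\|\Pi_Jx\|^2\le C\ell^3$ on $\Omega$, with a larger $C$.

For $x\in\Omega$, the point $t_1x-r(t_1x)$ lies in $B$. Shrinking it toward $\bar x$ gives
$$x^*=x-r(t_1x)/t_1+(1-1/t_1)\bar x\ \in\ B_{1/t_1}.$$
Note that $x^*-x\in J$ and $\|\Pi_Jx^*\|^2\le C\ell^3$. By (11), $B_{t_0}$ contains the ball of radius $e^{-\ell}/(4\ell)$ around $x^*$.

The intersection of this ball with $x+J$ has $j$-dimensional volume at least $e^{-C\ell^3}$. The standard Gaussian density in the $J$ coordinates is also at least $e^{-C\ell^3}$ on it. Hence
$$\gamma\big(B_{t_0}\mid\Pi_{J^\perp}x\big)\ge e^{-C\ell^3}\quad\text{for every }x\in\Omega.$$
Averaging over $x$ gives $\gamma(B_{t_0})\ge\gamma(\Omega)\,e^{-C\ell^3}$, which proves (12). □
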